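# When to Give Up: Approximation Schemes and Hardness for Reward Maximization on an Exact Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has a time budget and a set of tasks with random delays and rewards. It runs one task at a time, may give up on a slow task, and is paid for the tasks it completes. This is stochastic knapsack with cancellations, for which the best known polynomial-time guarantee is $1/2-\varepsilon$ of the optimal adaptive policy unless the budget is enlarged. We obtain $1-\varepsilon$ on the exact budget, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial. Delay distributions are arbitrary, and rewards may depend on delays as long as a late completion is worth at most a constant times an earlier one. When abandoned tasks may be resumed, we give a polynomial-time approximation scheme and show that it cannot be improved in two respects. The exponent of its running time must grow with $1/\varepsilon$ unless $\mathsf{FPT}=\mathsf{W[1]}$. Without the condition on rewards, no approximation scheme exists unless $\mathsf P=\mathsf{NP}$. Both algorithms rest on one structural theorem: with a giving up option, only constantly many tasks need to be handled adaptively.

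## 1 Introduction

An agent working against a deadline must decide both what to work on and when to stop waiting for it. The Farewell to Arms (F2A) framework of Sharoff et al. (2020) captures the two decisions. A pull consists of an arm and a waiting time, and it pays only if the arm's random delay is at most that waiting time. Sharoff et al. show that a constant policy should be judged by its ratio of expected reward to expected time, and they learn the best ratio with logarithmic regret.

The ratio settles the matter when the best arm can be repeated and the budget is long. Both conditions often fail. An employer with a day's worth of distinct jobs is paid once for each job, and a single job may take much of the day. The right waiting time then depends on which jobs remain and exactly how much time is left. Even with known distributions, it has been open whether a nearly optimal policy can be computed efficiently.

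We study this question for F2A games in which each arm is a task that pays at most once. In the *farewell* variant, giving up is final. In the *resumable* variant, the agent may later continue a task from where it stopped.

The farewell variant is known as stochastic knapsack with cancellations (Gupta et al., 2011). Its best known guarantee is $1/2-\varepsilon$, even for rewards independent of delays (Li and Yuan, 2013; Ma, 2018). The best guarantee we know that covers resumption is $4/27$, for budgets written in unary (Ma, 2018). Fu et al. (2018) pose it as an open problem to improve the ratios for stochastic knapsack and its variants without relaxing the capacity.

Call an instance $\kappa$-*tame* if completing a task late is never worth more than $\kappa$ times completing it earlier. Independent rewards have $\kappa=1$. Writing $|I|$ for the input length, our contributions are the following.

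- We prove (Section 4) that a nearly optimal policy handles $O(\kappa^3/\varepsilon^7)$ tasks adaptively and then runs a fixed list ordered by the reward-to-time ratio.
- We give (Sections 5 and 6) a deterministic $(1-\varepsilon)$-approximation, Wait-Plan, that never exceeds the budget. It takes time $2^{O(\kappa^3/\varepsilon^8)}|I|^{O(1)}$ in the farewell variant and $|I|^{O(\kappa^3/\varepsilon^7)}$ in the resumable variant.
- For arbitrarily dependent rewards in $[0,1]$, we obtain a loss of at most $\varepsilon$ per completed task (Section 6).
- We prove (Section 7) that the resumable variant has no scheme with running time $f(\varepsilon)|I|^{O(1)}$ unless $\mathsf{FPT}=\mathsf{W[1]}$, even with unit rewards. Without tameness, it has no polynomial-time approximation scheme (PTAS) unless $\mathsf P=\mathsf{NP}$.

## 2 The single-use F2A framework

### 2.1 The game

There are $K$ tasks and an integer budget $T$. Task $k$ has a reward $V_k\ge0$ and a positive integer delay $\tau_k$. The pairs $(V_k,\tau_k)$ are independent across tasks. Delays above $T$ are recorded as $\infty$.

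The input lists the nonempty set $D_k\subseteq[T]$ of finite delays that have positive probability. For each $d\in D_k$ it gives the rationals $p_k(d)=\Pr(\tau_k=d)$ and $v_k(d)=\mathbb E[V_k\mid\tau_k=d]$. All numbers are in binary.

Let $x_k$ be the time spent on task $k$, initially $0$. The task is *touched* if $x_k>0$. In each epoch the agent either stops or makes a pull.

1. It picks an unfinished task $k$ and a waiting time $j\in D_k$ with $j>x_k$. The pull $(k,j)$ must be *legal*, meaning that $j+\sum_{l\ne k}x_l\le T$.
2. The time spent becomes $x_k=\min\{\tau_k,j\}$.
3. If $\tau_k\le j$, the task finishes and the agent collects $V_k$.

In the farewell variant each task is pulled at most once. In the resumable variant there is no such limit. The *value* of a policy is its expected total reward, and $\mathrm{OPT}$ is the largest value in the variant under discussion.

The restrictions on $j$ lose nothing. A pull that outlasts the budget amounts to giving up at the deadline, and rounding $j$ down to $D_k\cup\{0\}$ saves time without changing any observation. We may also identify $V_k$ with $v_k(\tau_k)$, since a policy can simulate the remaining randomness in $V_k$.

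**Definition.** For $\kappa\ge1$, an instance is *$\kappa$-tame* if $v_k(d')\le\kappa\,v_k(d)$ for every $k$ and all $d<d'$ in $D_k$.

For $j\in D_k\cup\{0\}$, we write
$$F_k(j)=\Pr(\tau_k\le j),\qquad w_k(j)=\mathbb E\big[V_k\mathbf 1[\tau_k\le j]\big],\qquad m_k(j)=\mathbb E\min\{\tau_k,j\}.$$

### 2.2 Applications

**Crowdsourcing.** Each job has its own value and completion-time distribution, and withdrawing a job is final. If values are fixed, or fall with lateness, the instance is $1$-tame. Values of different jobs may differ arbitrarily.

**Batches of computations.** A solver has one night to process many inputs and can suspend and resume its runs. Maximizing the weighted number of solved inputs is a $1$-tame resumable game.

**Model training.** Runs that converge slowly may produce better models. If the expected utility of a converged run varies by at most a factor $\kappa$ with its duration, the game is $\kappa$-tame.

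## 3 Related work

Choosing a cutoff for a repeatable task goes back at least to Luby et al. (1993). Sharoff et al. (2020) and Cayci et al. (2020) study how to learn such cutoffs under a budget, in settings close to bandits with knapsacks (Badanidiyuru et al., 2013). Our distributions are known, and the difficulty is computational.

Dean et al. (2008) gave the first approximation algorithms for adaptive stochastic knapsack, in which tasks cannot be interrupted. Bhalgat et al. (2011) obtained $1-\varepsilon$ with budget $(1+\varepsilon)T$, and Bhalgat (2011) obtained $1/2-\varepsilon$ with budget $T$. Barak and Talgam-Cohen (2026) study the value of a limited number of adaptive decisions.

Gupta et al. (2011) added cancellations and dependent rewards, and showed that cancellations can raise the optimum by an unbounded factor. For this model, Li and Yuan (2013) obtained $1-\varepsilon$ with budget $(1+\varepsilon)T$. On the exact budget they obtained $1/2-\varepsilon$ for independent rewards. Ma (2018) obtained $1/2-\varepsilon$ for dependent rewards and unary budgets, and showed that his linear program cannot certify more than $1/2$. He also showed that resumption can help even with independent rewards. His $4/27$ guarantee covers general Markovian bandits.

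We use several known devices:

- The split into large and small rewards is classical for knapsack (Ibarra and Kim, 1975).
- Pricing time to decouple arms is standard for bandits; see Guha and Munagala (2013).
- The faster scheme uses color-coding (Alon et al., 1995) and step-function approximations of monotone value functions (Dean et al., 2008; Halman et al., 2009).
- Kulik and Shachnai (2010) encode a subset-sum equation by two opposite inequalities in two-dimensional knapsack. Our lower bounds realize both inequalities with a single budget.

## 4 A ratio rule for all but a few tasks

Fix a $\kappa$-tame instance, an accuracy $\varepsilon\le1/20$, and a number $W>0$ that serves as an estimate of $\mathrm{OPT}$. Set
$$\eta=\frac{\varepsilon}{2\kappa},\qquad \omega=\frac{\eta\varepsilon^4W}{3},\qquad L=\left\lceil\frac{12\kappa^3}{\varepsilon^7}\right\rceil .$$
Task $k$ is *small* if $w_k(\max D_k)\le\omega$, and *big* otherwise. We give each task a threshold $\ell_k$.

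- For a small task, $\ell_k$ is the largest $j\in D_k$ with $\Pr(\tau_k\ge j)\ge\eta$.
- For a big task, $\ell_k$ is the largest $j\in D_k\cup\{0\}$ with $w_k(j)\le\omega$ and $F_k(j)\le\varepsilon$.

A pull $(k,j)$ is *light* if $j\le\ell_k$. Every light pull satisfies
$$w_k(j)\le\omega,\qquad \Pr(\tau_k\ge j)\ge\eta,\qquad m_k(j)\ge\eta j. \tag{1}$$
The last inequality is what the giving up option provides: a light pull never takes much longer than its mean.

For a set $S$ of tasks and a budget $c\ge0$, consider the following linear program over the light pulls of tasks in $S$:
$$G(S,c)=\max\Big\{\sum_{k,j}y_{kj}w_k(j)\ :\ \sum_{k,j}y_{kj}m_k(j)\le c,\ \ \sum_jy_{kj}\le1\ \ \forall k,\ \ y\ge0\Big\}.$$
Put $\widehat G(S,c)=\max\{0,\ (1-3\varepsilon)G(S,c)-\varepsilon W\}$.

**Lemma 1.** *Suppose the tasks in $S$ are untouched and the remaining budget is $c$. In polynomial time one can compute a list of light pulls, on distinct tasks of $S$ and in decreasing order of $w_k(j)/m_k(j)$, with the following property. Running the list until the first illegal pull earns at least $\widehat G(S,c)$ in expectation.*

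Conversely, no policy gets much more from the small tasks than $G$ assigns to the time it actually spends on them.

**Lemma 2.** *Let $\mathcal S$ be the set of small tasks. Suppose a policy earns expected reward $R_{\mathcal S}$ from $\mathcal S$ and spends the random time $X$ on $\mathcal S$. Then*
$$\mathbb E\,G(\mathcal S,X)\ge(1-3\varepsilon)R_{\mathcal S}-\varepsilon W.$$

The usual relaxation gives only $G(\mathcal S,\mathbb EX)\ge R_{\mathcal S}$. That is too weak here, because $G$ is concave and $X$ may range over many orders of magnitude. The two lemmas are proved in Appendices B and C.

A *first stage* is any policy. Its *score* is its reward plus $\widehat G(S,c)$, where $S$ is the set of untouched tasks and $c$ is the remaining budget when it stops. By Lemma 1, a first stage followed by a list has value at least its expected score.

**Theorem 1.** *Suppose $W\le\mathrm{OPT}\le2W$. In either variant, some first stage touches at most $L$ tasks and has expected score at least $(1-9\varepsilon)\mathrm{OPT}$.*

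The proof (Appendix D) follows an optimal policy but executes only its valuable pulls. The other pulls are answered with simulated delays, and the time they would have taken is saved for the final list. No delay is ever rounded, so no extra budget is needed.

## 5 Wait-Plan

By Theorem 1, it suffices to optimize the first stage.

**Resumable variant.** A state $\sigma$ records at most $L$ touched tasks, their times $x_k$, and which of them have finished. It determines $S$ and $c$. We solve
$$U(\sigma)=\max\Big\{\widehat G(S,c),\ \max_{(k,j)}\mathbb E\big[V_k\mathbf 1[\tau_k\le j]+U(\sigma')\,\big|\,\tau_k>x_k\big]\Big\}. \tag{2}$$
Here $\sigma'$ is the next state, and $(k,j)$ ranges over legal pulls that leave at most $L$ tasks touched.

**Farewell variant.** Here it is enough to remember a hash of each touched task. Let $C=\lceil L/\varepsilon\rceil$ and take a prime $P\in(K,2K]$. Let $\mathcal H$ consist of the colorings
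$$\chi(k)=((ak+b)\bmod P)\bmod C,\qquad 1\le a<P,\quad 0\le b<P.$$
Two distinct tasks share a color under at most a $1/C$ fraction of $\mathcal H$ (Carter and Wegman, 1979).

Fix $\chi\in\mathcal H$. Pulling a task spends its color. For a set $\Gamma$ of spent colors, let $S_\Gamma=\{k:\chi(k)\notin\Gamma\}$. Write $\lfloor\cdot\rfloor_\delta$ for rounding down to a multiple of $\delta=\varepsilon W/(C+1)$. We solve
$$U(\Gamma,c)=\bigg\lfloor\max\Big\{\widehat G(S_\Gamma,c),\ \max_{\substack{k\in S_\Gamma\\ j\in D_k,\ j\le c}}\Big(w_k(j)+\mathbb E\,U\big(\Gamma\cup\{\chi(k)\},\,c-\min\{\tau_k,j\}\big)\Big)\Big\}\bigg\rfloor_\delta. \tag{3}$$

> **Algorithm 1: Wait-Plan**
>
> 1. Compute $w_{\max}=\max_kw_k(\max D_k)$. If it is zero, stop.
> 2. For each $W=2^iw_{\max}$ with $0\le i\le\log_2K$, solve (2), or solve (3) for every $\chi\in\mathcal H$.
> 3. Keep the solution whose initial state has the largest value, and call that value $U_0$.
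> 4. During the game, take the maximizing option in that solution. When the option is $\widehat G$, run the list of Lemma 1 and stop.

## 6 Expected reward of Wait-Plan

**Theorem 2.** *On a $\kappa$-tame instance, Wait-Plan with accuracy $\varepsilon/20$ computes a number $U_0$ and a deterministic policy $\pi$ such that*
$$(1-\varepsilon)\,\mathrm{OPT}\le U_0\le\mathrm{value}(\pi).$$
*This holds for every $\varepsilon\in(0,1)$, and $\pi$ never exceeds the budget. Computing and executing $\pi$ takes time $2^{O(\kappa^3/\varepsilon^8)}|I|^{O(1)}$ in the farewell variant and $|I|^{O(\kappa^3/\varepsilon^7)}$ in the resumable variant.*

For independent rewards, the ratio improves from $1/2-\varepsilon$ to $1-\varepsilon$ in the farewell variant. In the resumable variant it improves from $4/27$ to $1-\varepsilon$, and the budget may now be given in binary. We have not tried to optimize the exponents.

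In the normalization of Sharoff et al. (2020), an additive guarantee holds without tameness.

**Corollary 1.** *Suppose rewards lie in $[0,1]$ and depend arbitrarily on delays. In either variant, for fixed $\varepsilon\in(0,1)$, one can compute in polynomial time a policy $\pi$ with $\mathrm{OPT}-\mathrm{value}(\pi)\le\varepsilon N_\pi$, where $N_\pi$ is the expected number of tasks that $\pi$ completes.*

Both results are proved in Appendix E.

## 7 The cost of resuming

In the farewell variant, the past matters only through the remaining budget and the set of untouched tasks. With resumption, several partly completed tasks may have to fit together. The next two theorems show that this accounts for both restrictions in the resumable case of Theorem 2.

**Theorem 3.** *Consider the resumable variant with unit rewards and at most four possible delays per task. Unless $\mathsf{FPT}=\mathsf{W[1]}$, $\mathrm{OPT}$ cannot be approximated within $1-\varepsilon$ in time $f(\varepsilon)|I|^{O(1)}$ for any computable $f$. Under the Exponential Time Hypothesis (ETH), it cannot be so approximated in time $|I|^{o(\varepsilon^{-1/4})}$.*

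**Theorem 4.** *There is a constant $\varepsilon_0>0$ such that approximating $\mathrm{OPT}$ within $1-\varepsilon_0$ is NP-hard in the resumable variant. This holds even if $T$ is written in unary, each delay takes at most five values, and $V_k=\mathbf 1[\tau_k>1]$.*

Both reductions use one construction (Appendix F). Each task carries an integer code, and the agent must commit to $h$ tasks before a final random outcome is revealed. One outcome rewards a nonnegative sum of codes, and the other rewards a nonpositive sum. Only a zero sum does well in both cases.

The theorems concern the number $\mathrm{OPT}$. In these instances the value of a given policy can be estimated by simulation. The same bounds therefore apply to algorithms that output only a policy, under the randomized versions of the assumptions.

## 8 Conclusion and future work

With a giving up option and tame rewards, a nearly optimal policy adapts on constantly many tasks and orders the rest by their ratio. This yields approximation schemes on the exact budget. For resumable tasks, the lower bounds show that neither tameness nor the growth of the exponent can be dropped.

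One case remains open. In the farewell variant with arbitrarily dependent rewards, we prove only the additive bound of Corollary 1, and we do not improve the multiplicative ratio of Ma (2018). Our hardness construction does not apply there because it needs paused tasks. We also do not know whether the farewell variant admits a running time polynomial in $1/\varepsilon$. A further direction is to use Wait-Plan as the planning step when the distributions must be learned from censored feedback over repeated games.

## Appendix A. Three supporting lemmas

**Lemma 3.** *For every policy and task $k$ there is a cutoff $J_k\in D_k\cup\{0\}$, determined by the policy's coins and the delays of the other tasks, such that task $k$ finishes if and only if $\tau_k\le J_k$. At the end of the game, $x_k=\min\{\tau_k,J_k\}$. In particular, the expected reward from task $k$ is $\mathbb E\,w_k(J_k)$.*

*Proof.* Run the policy while always reporting that task $k$ is unfinished, and halt the run if it pulls $(k,\max D_k)$. Let $J_k$ be the largest waiting time given to $k$, or $0$ if there is none. This run agrees with the true run until a waiting time of at least $\tau_k$ is chosen for $k$. The last claim follows because $J_k$ is independent of $\tau_k$. ∎

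**Lemma 4.**
*(a) If $k$ is small, then $w_k(\min\{j,\ell_k\})\ge(1-\varepsilon)w_k(j)$ for all $j$.*
*(b) If $k$ is big and $j\in D_k$ exceeds $\ell_k$, then $w_k(j)\ge\varepsilon\omega/\kappa$.*

*Proof.* Let $a\le j$ be in $D_k$. For $d>a$, tameness gives $v_k(d)\le\kappa\,w_k(a)/F_k(a)$. Hence
$$w_k(j)\le w_k(a)\Big(1+\kappa\,\frac{1-F_k(a)}{F_k(a)}\Big)\le\frac{\kappa\,w_k(a)}{F_k(a)}. \tag{4}$$

For (a), we may assume $j>\ell_k$. Then $1-F_k(\ell_k)<\eta$, by the maximality of $\ell_k$. The first inequality in (4) gives $w_k(j)\le(1+2\kappa\eta)w_k(\ell_k)=(1+\varepsilon)w_k(\ell_k)$.

For (b), either $w_k(j)>\omega$ or $F_k(j)>\varepsilon$. In the second case, (4) gives $\omega<w_k(\max D_k)\le\kappa\,w_k(j)/\varepsilon$. ∎

**Lemma 5.** *From any reachable state, every policy earns at most $\kappa\,\mathrm{OPT}$ further reward in expectation.*

*Proof.* Let $a_k$ be the time already spent on an unfinished task $k$. We imitate the continuation in a fresh game. Set $\tau_k'=\tau_k$ if $\tau_k>a_k$. Otherwise draw $\tau'_k$ independently from the law of $\tau_k$ given $\tau_k>a_k$. Then $\tau'_k$ has that conditional law, and $\tau'_k\ge\tau_k$.

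Run the continuation on $\tau'$, and copy each pull unless the real task has already finished. A copied pull $(k,j)$ reveals either $\tau_k$, and hence $\tau'_k$, or the fact that $\tau'_k>j$. So the simulation can be carried out. The real time on each task is at most the simulated total time on it, so all copied pulls are legal.

Each simulated completion is matched by a real one, worth $v_k(\tau_k)\ge v_k(\tau'_k)/\kappa$. The real policy has value at most $\mathrm{OPT}$, which proves the claim. ∎

## Appendix B. Proof of Lemma 1

Assume $c>0$, as otherwise $G=0$. Take an optimal vertex of the linear program. The feasible region is a product of simplices cut by one halfspace, so at most one task is fractional. Discard that task, losing at most $\omega$.

Next discard the selected pulls with $j>\varepsilon^3c$. By (1), each has mean time above $\eta\varepsilon^3c$, so there are at most $1/(\eta\varepsilon^3)$ of them. The remaining pulls have total mean time at most $c$ and total expected reward
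$$G'\ge G(S,c)-\omega-\frac{\omega}{\eta\varepsilon^3}.$$

Sort them by decreasing ratio, and let the list be the longest prefix with total mean time at most $(1-2\varepsilon)c$. If some pull is left out, the list together with the next pull holds at least a $1-2\varepsilon$ fraction of the mean time. By the ordering, it also holds at least that fraction of the reward. In all cases the list has total expected reward at least $(1-2\varepsilon)G'-\omega$.

Fix a pull on the list. Let $Y$ be the sum of $\min\{\tau_k,j\}$ over the pulls $(k,j)$ that precede it. Then
$$\mathbb EY\le(1-2\varepsilon)c,\qquad \mathrm{Var}\,Y\le\sum j\,m_k(j)\le\varepsilon^3c^2.$$
By Chebyshev's inequality, $Y\le(1-\varepsilon)c$ with probability at least $1-\varepsilon$. On this event the fixed pull and all earlier ones are legal, because every waiting time is at most $\varepsilon c$. The event is independent of the fixed pull's task. The expected reward is therefore at least
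$$(1-\varepsilon)\big((1-2\varepsilon)G'-\omega\big)\ge(1-3\varepsilon)G(S,c)-\frac{3\omega}{\eta\varepsilon^3}=(1-3\varepsilon)G(S,c)-\varepsilon W.$$
It is also nonnegative. ∎

## Appendix C. Proof of Lemma 2

All sums over $k$ in this appendix are over small tasks. Linear programming duality gives
$$G(\mathcal S,c)=\min_{\lambda\ge0}\big(\lambda c+\Phi(\lambda)\big), \tag{5}$$
where $\Phi=\sum_k\phi_k$ and $\phi_k(\lambda)$ is the maximum of $w_k(j)-\lambda m_k(j)$ over $j\in D_k\cup\{0\}$ with $j\le\ell_k$. We bound the policy's reward against a single price $\lambda$, and then against all prices at once.

**Step 1: a bounded substitute for the reward.** Define
$$\rho_k(x)=\sum_{d\in D_k,\ d\le\min\{x,\ell_k\}}\frac{v_k(d)\,p_k(d)}{\Pr(\tau_k\ge d)}.$$
By (1), $0\le\rho_k\le b$, where $b=\omega/\eta$. For every $j$,
$$\mathbb E\,\rho_k(\min\{\tau_k,j\})=w_k(\min\{j,\ell_k\}).$$
Let $R=\sum_k\rho_k(x_k)$ at the end of the game. Lemmas 3 and 4(a) give $\mathbb ER\ge(1-\varepsilon)R_{\mathcal S}$.

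**Step 2: one price.** Fix $\lambda\ge0$ and let $\nu_k(x)=\min\{\lambda x,\lambda\ell_k,b\}$. We claim that for every $j\in D_k\cup\{0\}$,
$$\mathbb E\big[(\rho_k-\nu_k)(\min\{\tau_k,j\})\big]\le\phi_k(\lambda). \tag{6}$$
Put $j'=\min\{j,\ell_k\}$. If $\lambda j'\le b$, the left side equals $w_k(j')-\lambda m_k(j')$. Otherwise it is at most $\omega-b\Pr(\tau_k\ge j')\le0$. This proves (6).

Set $\theta=\varepsilon/(4b)$ and $Y_k=(1-\varepsilon)\rho_k-(1+\varepsilon)\nu_k$. Then $\theta Y_k\le1$ and $Y_k^2\le4b(\rho_k+\nu_k)$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$e^{\theta Y_k}\le1+\theta Y_k+\theta\varepsilon(\rho_k+\nu_k)=1+\theta(\rho_k-\nu_k).$$
Together with (6), this gives
$$\mathbb E\,e^{\theta Y_k(\min\{\tau_k,j\})}\le e^{\theta\phi_k(\lambda)}\quad\text{for every }j. \tag{7}$$

During the game, let $\psi_k=e^{\theta Y_k(x_k)}$ if task $k$ has finished. Otherwise let
$$\psi_k=\max_{j\in D_k\cup\{0\},\ j\ge x_k}\mathbb E\big[e^{\theta Y_k(\min\{\tau_k,j\})}\,\big|\,\tau_k>x_k\big].$$
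A pull $(k,j)$ changes only $\psi_k$. The conditional mean of the new $\psi_k$ is the same maximum restricted to waiting times at least $j$, so it is at most the old $\psi_k$. Thus $\prod_k\psi_k$ is a supermartingale.

The game has boundedly many pulls, and $\psi_k\ge e^{\theta Y_k(x_k)}$ always. Also $\sum_k\nu_k(x_k)\le\lambda X$ at the end. Writing $A(\lambda)=(1-\varepsilon)R-(1+\varepsilon)\lambda X$, we obtain from (7) that
$$\mathbb E\,e^{\theta A(\lambda)}\le e^{\theta\Phi(\lambda)}. \tag{8}$$

**Step 3: all prices.** The function $\Phi$ is continuous, nonincreasing, and eventually zero. For integers $i\ge0$, let $\lambda_i$ be the least $\lambda\ge0$ with $\Phi(\lambda)\le i/\theta$. Define
$$M=\sup_{i\ge0}\Big(A(\lambda_i)-(1+\varepsilon)\frac i\theta\Big).$$
By (8), $\mathbb Ee^{\theta M}\le\sum_{i\ge0}e^{-\varepsilon i}\le2/\varepsilon$. Jensen's inequality gives $\mathbb EM\le\theta^{-1}\ln(2/\varepsilon)$.

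For an arbitrary $\lambda\ge0$, take $i=\lceil\theta\Phi(\lambda)\rceil$. Then $\lambda_i\le\lambda$, and so
$$A(\lambda)\le A(\lambda_i)\le M+(1+\varepsilon)\Phi(\lambda)+2/\theta.$$
This holds for all $\lambda$ on every outcome. Choosing the minimizer in (5) with $c=X$ yields
$$(1-\varepsilon)R\le(1+\varepsilon)\,G(\mathcal S,X)+M+2/\theta.$$
Finally, $1/\theta=4\varepsilon^3W/3$, so $\mathbb EM+2/\theta\le\varepsilon W$ for $\varepsilon\le1/20$. Taking expectations and using $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$ proves the lemma. ∎

## Appendix D. Proof of Theorem 1

**Step 1: the simulation.** The first stage privately draws an independent copy $\tilde\tau_k$ of every delay. Define
$$\tau'_k=\begin{cases}\tau_k&\text{if $k$ is big and }\min\{\tau_k,\tilde\tau_k\}>\ell_k,\\ \tilde\tau_k&\text{otherwise.}\end{cases}$$
For big $k$ and $d\le\ell_k$, we have $\tau'_k=d$ exactly when $\tilde\tau_k=d$. For $d>\ell_k$,
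$$\Pr(\tau'_k=d)=\Pr(\tau_k=d)\big(1-F_k(\ell_k)\big)+F_k(\ell_k)\Pr(\tilde\tau_k=d)=\Pr(\tau_k=d).$$
So $\tau'$ has the same joint law as $\tau$.

Simulate an optimal policy on $\tau'$, and write $x'_k$ for its simulated times. When it pulls $(k,j)$, make the same real pull if and only if $k$ is big, $j>\ell_k$, $\tilde\tau_k>\ell_k$, and the real task is unfinished.

Every simulated pull can be answered:

- If $k$ is small, or $j\le\ell_k$, or $\tilde\tau_k\le\ell_k$, the answer depends only on $\tilde\tau_k$.
- If the real task has finished, now or earlier, then $\tau_k$ is known and so is $\tau'_k$.
- Otherwise the real pull shows that $\tau'_k=\tau_k>j$.

A task that is really pulled has $\tau_k\le\tau'_k$. Hence $x_k\le x'_k$ for all tasks at all times, and every real pull is legal. In the farewell variant, no task is really pulled twice.

**Step 2: the score.** Let $J_k$ be the cutoffs of the simulated policy, from Lemma 3. Then $\mathrm{OPT}=\sum_k\mathbb E\,w_k(J_k)$, and $J_k$ is independent of $(\tau_k,\tilde\tau_k)$. For big $k$, recall that $\Pr(\tilde\tau_k>\ell_k)\ge1-\varepsilon$.

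Suppose $k$ is big, $\tilde\tau_k>\ell_k$, $J_k>\ell_k$, and $\tau_k\le J_k$. The last simulated pull of $k$ has waiting time at least $\min\{J_k,\tau'_k\}$. This exceeds $\ell_k$ and is at least $\tau_k$, so the real task finishes. The expected real reward is therefore at least
$$(1-\varepsilon)\sum_{k\text{ big}}\mathbb E\big[w_k(J_k)\mathbf 1[J_k>\ell_k]\big]. \tag{9}$$

Let $B$ be the set of big tasks with $J_k\le\ell_k<\tilde\tau_k$. These tasks are untouched in the real game and have $x'_k=J_k\ge m_k(J_k)$. The small tasks are also untouched. Let $X$ be the simulated time spent on them.

Since $\sum_kx'_k\le T$, the real remaining budget satisfies $c\ge X+\sum_{k\in B}m_k(J_k)$. Combining an optimal solution for $G(\mathcal S,X)$ with the light pulls $(k,J_k)$, for $k\in B$ with $J_k>0$, gives
$$G(S,c)\ge G(\mathcal S,X)+\sum_{k\in B}w_k(J_k). \tag{10}$$
The last sum has expectation at least $(1-\varepsilon)\sum_{k\text{ big}}\mathbb E[w_k(J_k)\mathbf 1[J_k\le\ell_k]]$.

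Adding (9) and (10), and applying Lemma 2 to the simulated policy, we get
$$\mathbb E[\text{reward}+G(S,c)]\ge(1-3\varepsilon)\mathrm{OPT}-\varepsilon W\ge(1-4\varepsilon)\mathrm{OPT}.$$
The expected score is thus at least $(1-3\varepsilon)(1-4\varepsilon)\mathrm{OPT}-\varepsilon W\ge(1-8\varepsilon)\mathrm{OPT}$.

**Step 3: few tasks are touched.** By Lemma 4(b), the first real pull of any task has conditional expected reward at least $\varepsilon\omega/\kappa=\varepsilon^6W/(6\kappa^2)$. The total expected reward is at most $2W$, so the expected number of touched tasks is at most $12\kappa^2/\varepsilon^6$. By Markov's inequality, it exceeds $L$ with probability at most $\varepsilon/\kappa$.

Stop the first stage just before it would touch task number $L+1$. Given the history at that moment, the expected score forgone is at most the further reward from continuing and then running the list. By Lemma 5, this is at most $\kappa\,\mathrm{OPT}$. The truncation therefore costs at most $\varepsilon\,\mathrm{OPT}$. ∎

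## Appendix E. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* It suffices to show that accuracy $\varepsilon\le1/20$ gives $U_0\ge(1-11\varepsilon)\mathrm{OPT}$, with the stated value and running time.

Lemma 1 holds for every $W>0$. By backward induction, the policy read from (2) or (3) has value at least the computed number, for every $W$ and $\chi$. Since $w_{\max}\le\mathrm{OPT}\le Kw_{\max}$, one of the values tried satisfies $W\le\mathrm{OPT}\le2W$. We use this $W$ for the lower bound on $U_0$.

**Resumable variant.** Recursion (2) maximizes the expected score over all first stages that touch at most $L$ tasks. Private randomness does not help in a finite decision process. So Theorem 1 gives $U_0\ge(1-9\varepsilon)\mathrm{OPT}$.

With $N=\sum_k|D_k|$, there are at most $(2N+1)^L$ states, and each pull increases the time spent. Exact backward induction therefore takes time $|I|^{O(L)}$.

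**Farewell variant.** Let $\pi_1$ be the first stage from Theorem 1, and draw $\chi$ uniformly from $\mathcal H$. Follow $\pi_1$, but whenever it pulls a task whose color is spent, answer with an independent simulated delay and make no real pull. The transcript seen by $\pi_1$ has its original law whatever $\chi$ is, so it is independent of $\chi$. The real remaining budget is at least the simulated one.

Given the transcript, a fixed task shares a color with some other task pulled by $\pi_1$ with probability at most $L/C\le\varepsilon$. This has two consequences.

- The real pulls retain a $1-\varepsilon$ fraction of the expected reward of $\pi_1$.
- Restricting an optimal solution of $G(S,c)$ to $S_\Gamma$ gives $\mathbb E_\chi G(S_\Gamma,c)\ge(1-\varepsilon)G(S,c)$. Hence $\mathbb E_\chi\widehat G(S_\Gamma,c)\ge(1-\varepsilon)\widehat G(S,c)-\varepsilon^2W$.

For some $\chi$, the unrounded version of (3) therefore has value at least
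$$(1-\varepsilon)(1-9\varepsilon)\mathrm{OPT}-\varepsilon^2W\ge(1-10\varepsilon)\mathrm{OPT}.$$
The recursion has at most $C+1$ levels, so rounding costs at most $(C+1)\delta=\varepsilon W$.

It remains to bound the running time. By downward induction on $\Gamma$, each $U(\Gamma,\cdot)$ is nondecreasing. It is at most $\mathrm{OPT}\le KW$, so it takes at most $K(C+1)/\varepsilon+1$ values. We store it by its breakpoints, each found by binary search over $\{0,\dots,T\}$.

One evaluation of (3) needs one linear program and polynomially many lookups in functions already stored. There are $2^C$ sets $\Gamma$ and $O(K^2)$ colorings, and $C=O(\kappa^3/\varepsilon^8)$. ∎

*Proof of Corollary 1.* Add $\varepsilon/4$ to every reward. The new instance is $(1+4/\varepsilon)$-tame, and its optimum is at least $\mathrm{OPT}$. Theorem 2 gives a policy $\pi$ whose original value $R$ satisfies
$$R+\tfrac\varepsilon4N_\pi\ge(1-\tfrac\varepsilon4)\,\mathrm{OPT}.$$
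Since $R\le N_\pi$, we obtain $\mathrm{OPT}-R\le\frac{\varepsilon/2}{1-\varepsilon/4}N_\pi\le\varepsilon N_\pi$. ∎

## Appendix F. A game that tests for a zero sum

Fix integers $h\ge2$ and $s\ge0$, and rationals $\alpha\in(0,1/2]$ and $\beta\in(0,1/h)$. Each task has an integer *code* $z_k$ with $|z_k|\le Z$, where $Z\ge1$. Set
$$\Lambda=s+1,\qquad u=(h+2)\Lambda Z,\qquad T=h^3u+s.$$
Task $k$ has three *milestones*,
$$d_k^1=(h^2-h+1)u-\Lambda z_k,\qquad d_k^2=h^2u+\Lambda z_k,\qquad d_k^3=(h^2+1)u-\Lambda z_k,$$
which satisfy $1<d_k^1<d_k^2<d_k^3\le T$. On reaching them, the task finishes with conditional probability $\alpha$, $h\beta$ and $\beta$ respectively, and pays $1$. If it passes all three, its delay is $\infty$.

Some tasks may be *hidden*. A hidden task finishes at time $1$ with probability $1-p$ and then pays $0$. Otherwise it is *alive* and behaves as above. Tasks that are not hidden are always alive.

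Define $g(0)=h^2$ and $g(f)=(h-f)(h+1)$ for $1\le f\le h$. With $f\sim\mathrm{Binomial}(h,\alpha)$, put
$$V^*=h\alpha+\beta\,\mathbb E\,g(f),\qquad\Delta=\beta\alpha(1-\alpha)^{h-1}.$$

In the resumable variant we may assume that each pull advances a task to its next possible delay, since longer pulls can be split. Let $n_i$ be the number of tasks that reach milestone $i$, and let $\Pi=hn_2+n_3$. Summing the conditional completion probabilities gives
$$\mathrm{value}=\mathbb E[\alpha n_1+\beta\Pi]. \tag{11}$$
We always have $n_1\le h$, because $h+1$ first milestones take time at least $(h^3+1)u-(h+1)\Lambda Z>T$.

Generate the outcomes at first milestones from independent Bernoulli$(\alpha)$ variables $\xi_1,\dots,\xi_h$. The $i$-th task to reach its first milestone finishes there if and only if $\xi_i=1$. Let $f=\sum_i\xi_i$, including any unused variables.

The policy *locks* if it sends an $h$-th task to its first milestone at a moment when the $h$ codes sum to zero and at most $s$ other tasks have been touched.

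**Lemma 6.**

*(a) Every policy has value at most $V^*-\Delta(1-P_{\rm lock})$, where $P_{\rm lock}=\Pr(\text{lock}\mid\xi_1=\dots=\xi_{h-1}=0)$.*

*(b) Suppose no task has received more than one unit of time, $h$ tasks with code sum $z$ are known to be alive, and at most $s$ other tasks are touched. If $z=0$, the agent can earn at least $V^*-h^2\beta^2$ in expectation. If $z>0$, it can earn at least $V^*-\beta(1-\alpha)^h-h^2\beta^2$.*

*Proof.* Consider $h$ tasks with code sum $z$. Bringing all of them to their second milestones takes time
$$h^3u+\Lambda z. \tag{12}$$
Bringing one to its first milestone and the others to their third takes time
$$\big(h^2-h+1+(h-1)(h^2+1)\big)u-\Lambda z=h^3u-\Lambda z. \tag{13}$$

(a) We first check that $\Pi\le g(f)$.

- If $f\ge1$, then $n_3\le n_2\le h-f$.
- If $f=0$ and $n_2<h$, then $\Pi\le h^2-1$.
- If $f=0$ and $n_2=h$, then $n_3=0$, as otherwise the time spent is at least $(h^3+1)u-h\Lambda Z>T$.

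Now suppose that $\xi_1=\dots=\xi_{h-1}=0$ and the policy does not lock. This event is determined before $\xi_h$ is used. We show that one of the two values of $\xi_h$ forces $\Pi\le g(f)-1$.

If no $h$-th task is ever sent, then $\Pi\le h^2-1$, and the value $\xi_h=0$ does so. Otherwise let $z$ be the code sum and $r$ the number of other touched tasks. Each of those has used at least one unit of time. When $\xi_h=0$, attaining $g(0)$ requires $\Lambda z+r\le s$, by (12). When $\xi_h=1$, attaining $g(1)$ requires $-\Lambda z+r\le s$, by (13). Since $\Lambda>s$, the two inequalities together imply $z=0$ and $r\le s$, which is a lock.

Each value of $\xi_h$ has probability at least $\alpha$. Therefore
$$\mathbb E[g(f)-\Pi]\ge\alpha(1-\alpha)^{h-1}(1-P_{\rm lock}),$$
and (11) gives (a).

(b) Bring the $h$ tasks to their first milestones. If $f=0$ and $z=0$, run all of them to their second milestones. Otherwise run $\min\{h-f,h-1\}$ unfinished ones toward their third milestones. These pulls are legal by (12), (13) and $d_k^1<d_k^3$.

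The resulting $\Pi$ falls short of $g(f)$ in only two ways. It loses one point if $f=0$ and $z>0$. It also loses at most one point for each task that finishes at its second milestone, and the expected number of such tasks is at most $h^2\beta$. Now apply (11). ∎

## Appendix G. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We reduce from deciding whether $h$ out of $n$ given integers sum to zero. The version with a target $t$ is W[1]-hard with parameter $h$ (Downey and Fellows, 1995), and replacing each number $x$ by $hx-t$ makes the target zero. Under ETH, the problem cannot be solved in time $n^{o(h)}$, even for numbers with $O(h\log n)$ bits (Pătraşcu and Williams, 2010).

Use the integers as codes, with no hidden tasks, $s=0$, $\alpha=1/h$ and $\beta=1/(6h^3)$. If a zero sum exists, Lemma 6(b) gives
$$\mathrm{OPT}\ge V^*-\frac{\beta}{6h}.$$
Otherwise no policy locks, and Lemma 6(a) gives
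$$\mathrm{OPT}\le V^*-\Delta\le V^*-\frac{\beta}{3h}.$$
The gap is at least $1/(36h^4)$, while $\mathrm{OPT}\le V^*\le2$. An approximation with $\varepsilon=1/(100h^4)$ therefore separates the two cases. Both claims follow. ∎

*Proof of Theorem 4.* We use the hardness of vertex cover in graphs of bounded degree (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are an integer $q$ and a rational $\gamma\in(0,1)$ with the following property. Given an integer $t\le n$ and a graph with $n$ vertices, edge set $E$ and maximum degree at most $q$, it is NP-hard to distinguish between these cases:

- **Yes:** some vertex cover has size at most $t$.
- **No:** every vertex cover has size more than $t+\gamma n$.

We may assume that $n$ is large. We may also assume $|E|\ge\gamma n$, since otherwise the No case is impossible. Put
$$\zeta=\gamma/q,\qquad p=1\big/\big\lceil\sqrt{|E|/\zeta}\,\big\rceil,\qquad\mu=p^2|E|.$$
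Then $\mu\le\zeta$. As $n\to\infty$, we have $p\to0$ and $\mu\to\zeta$.

**The instance.** Take $h=3$, $\alpha=1/2$, $\beta=\zeta^2/288$ and $s=t+\lfloor\gamma n/4\rfloor$. Note that $\Delta=\beta(1-\alpha)^h=\beta/8$. With $H=4n^3$, create the following tasks:

- a hidden task for each vertex $i\in[n]$, with code $z_i=H+i+(2n+1)i^2\in(H,2H]$;
- an ordinary task for each edge $\{i,i'\}$, with code $-(z_i+z_{i'})$;
- three ordinary spare tasks, each with code $9H$.

With $Z=9H$, the budget is $T=O(n^4)$, so it can be written in unary.

A triple that contains a spare, or consists of three vertices, has a positive sum. A triple with no spare and at least two edges has a negative sum. Moreover, $z_i+z_{i'}$ determines $i+i'$ and $i^2+i'^2$, and hence $\{i,i'\}$. So a triple sums to zero exactly when it consists of an edge and its two endpoints.

**No case.** To lock, a policy must find an edge with two alive endpoints among the first $s+2$ vertex tasks that it touches. For an edge $e$, let $A_e$ be the event that at least one of its endpoints is among those tasks.

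The event $A_e$ is decided before the status of either endpoint is seen. It is therefore independent of both statuses, also given $\xi_1=\xi_2=0$. Under this conditioning,
$$P_{\rm lock}\le p^2\sum_{e\in E}\Pr(A_e).$$
For large $n$ we have $s+2\le t+\gamma n/2$. Any set of at most $s+2$ vertices then misses at least $\gamma n/2\ge\zeta|E|$ edges, since adding one endpoint of each missed edge produces a cover. Thus $P_{\rm lock}\le\mu(1-\zeta)\le\zeta-\zeta^2$, and Lemma 6(a) gives
$$\mathrm{OPT}\le V^*-\Delta+\Delta(\zeta-\zeta^2). \tag{14}$$

**Yes case.** Run each vertex of a smallest cover for one unit of time. If at most $\gamma n/(4q)$ of them are alive, also run each untouched neighbor of the alive ones for one unit. At most $s$ tasks have now been touched.

If an edge with two alive endpoints has been found, apply Lemma 6(b) to that edge and its endpoints. Otherwise apply it to the three spares.

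By the second Bonferroni inequality, an edge with two alive endpoints exists with probability at least $\mu-\mu^2/2-q\mu p$. By Markov's inequality, too many cover vertices are alive with probability at most $4qp/\gamma$. So an edge is found with probability at least $\zeta-\zeta^2/2-o(1)$, and
$$\mathrm{OPT}\ge V^*-\Delta+\Delta(\zeta-\zeta^2/2)-9\beta^2-o(1). \tag{15}$$

The bounds (15) and (14) differ by
$$\frac{\beta\zeta^2}{16}-9\beta^2-o(1)=\frac{\beta\zeta^2}{32}-o(1).$$
Since $\mathrm{OPT}\le3$, the theorem holds with $\varepsilon_0=\beta\zeta^2/200$. ∎
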